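\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The number of Newton sweeps for composite monotone inclusions with low-dimensional smooth blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inclusion $0\in T_0z+\sum_{i=1}^nG_i^*D_i(G_iz)$, where $T_0$ is a known maximal monotone operator and each $D_i:\R^d\to\R^d$ is monotone with an $m$-Lipschitz derivative. A sweep evaluates every $D_i$ and its derivative once. We count sweeps and regard all other computation as free. Let $R$ bound the solution and let $\varepsilon$ be the required residual. For unrestricted $d$, the deterministic complexity is known to be $(mR^2/\varepsilon)^{2/5}$ up to logarithms. We prove, under a standard qualification condition, that for every fixed $d\ge2$ the exponent drops to $2(d-1)/(5d+3)$, with a squared logarithm and a constant independent of $n$, $G_i$ and $T_0$. For $d\ge3$, no bound that is uniform in $n$ has a smaller exponent, even for randomized methods using derivatives of all orders. For $d=2$ the optimal exponent lies between $1/7$ and $2/13$, and for $d=1$ every positive exponent is attainable.
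\end{abstract}

\section{Introduction}

Let $T_0$ be a maximal monotone operator on a real Hilbert space $\HH_0$. We are interested in the inclusion
\begin{equation}\label{eq:prob}
0\in T_0z+\sum_{i=1}^nG_i^*D_i(G_iz),
\end{equation}
where $G_i:\HH_0\to\R^d$ is bounded and linear, and $D_i:\R^d\to\R^d$ is monotone with an $m$-Lipschitz derivative. Alves~\cite{alves} showed how to handle such terms within projective splitting by \emph{proximal-Newton steps}, which replace each $D_i$ by a linearization. The terms in~\cite{alves} also have set-valued, Lipschitz and cocoercive parts, which we collect in $T_0$.

The main theorem of~\cite{alves} is weak convergence. It leaves open how many linearizations are needed, and whether the composite structure helps. The structure is pronounced in the motivating examples, where $n$ is large and $d$ is small. For instance, $d=1$ in logistic regression, and $d$ is the number of classes in its multinomial version.

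\head{Sweeps.}
In one \emph{sweep}, a method chooses points $x_1,\dots,x_n\in\R^d$ and receives $D_i(x_i)$ and $D_i'(x_i)$ for all $i$. An iteration of the algorithm in~\cite{alves} uses two sweeps. The method knows $T_0$ and the $G_i$, and its computations between sweeps are not counted.

Write $Gz=(G_iz)_i$ and $D(x)=(D_i(x_i))_i$. We call $(z,w)$ an \emph{$\varepsilon$-solution} if
\begin{equation}\label{eq:eps}
-G^*w\in T_0z\qquad\text{and}\qquad\norm{w-D(Gz)}\le\varepsilon .
\end{equation}
For $\varepsilon=0$ these conditions describe the extended-solution set of projective splitting. We assume that some solution satisfies $\norm{Gz}\le R$.

\head{The dimension-free rate.}
A sweep is one call to a second-order oracle for $D$. The complexity of such methods was determined recently. Jiang and Yoon~\cite{jy} proved that $(mR^2/\varepsilon)^{2/5}$ calls suffice, up to a logarithm, and that deterministic methods need this many when the dimension is unrestricted. The same exponent was obtained for variational inequalities in~\cite{zcp,zwz}. Small blocks do not make \eqref{eq:prob} a low-dimensional problem, because the total dimension $nd$ is arbitrary and $T_0$ may couple all the blocks.

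\head{Main contributions of this work.}
Put
\[
\nu_d:=\frac{2(d-1)}{5d+3}.
\]
Under Assumptions (A1)--(A3) of Section~\ref{sec:alg}, we prove the following.
\begin{enumerate}
\item For $d\ge2$, a deterministic method finds an $\varepsilon$-solution in
\[
O\big((1+mR^2/\varepsilon)^{\nu_d}\log^2(2+mR^2/\varepsilon)\big)
\]
sweeps. The constant depends only on $d$. For $d=1$ the bound holds with any exponent $\nu>0$ and a constant depending on $\nu$ (Theorem~\ref{th:upper}).
\item For $d\ge3$, no bound that is uniform in $n$ has an exponent below $\nu_d$. For $d=2$, none has an exponent below $1/7$. This holds for randomized methods, even if a sweep returns derivatives of all orders (Theorem~\ref{th:lower}).
\end{enumerate}
Thus, for $d\ge3$, the best residual after $k$ sweeps is
\[
mR^2\,k^{-\frac52-\frac4{d-1}+o(1)} .
\]
Three-dimensional blocks give the rate $k^{-9/2}$ in place of $k^{-5/2}$, and the exponent of~\cite{jy} reappears as $d\to\infty$.

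These are statements about oracle complexity. Our method solves large auxiliary problems, and we make no claim about its running time. The hard instances have a nonlinear $T_0$ and exponentially many blocks. We do not close the gap between $1/7$ and $\nu_2=2/13$.

\head{Ideas of the proofs.}
The upper bound starts from a point with small residual and uses the Jacobians there to choose a metric in each block. Smoothness implies that, in these metrics, the solution is of moderate size outside a few blocks. We sample each block in a net of directions of mesh $\delta$. By monotonicity, the resulting model errs only by $O(\delta^2)$ in the duality product. A reweighting scheme then ensures that each block misleads the method only logarithmically often. Finally, slowly growing trust radii prevent the iterates from concentrating on the misleading blocks.

The lower bound hides a path through the blocks, in which the data read at each stage locate later stages. Smoothness forces the path to be short. To keep a short path hidden while preserving monotonicity, we encode its location on many time scales.

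\head{Related works.}
Projective splitting is due to Eckstein and Svaiter~\cite{es}; see~\cite{acs,je} for linear compositions and forward steps. The Newton proximal extragradient method of Monteiro and Svaiter~\cite{ms} began the complexity analysis of Newton steps for monotone inclusions.

Modelling each small block separately goes back at least to Griewank and Toint~\cite{gt}. The closest complexity result we know is that of Dong et al.~\cite{dong}. They minimize a sum of Lipschitz convex functions of $d_i$ variables each with $\tilde O(\sum_id_i\log(1/\varepsilon))$ subgradient calls. Their calls are chosen sequentially, and the bound grows with $n$. We know of no earlier bound on sweeps for \eqref{eq:prob} with $d\ge2$ that is independent of $n$ and has an exponent below $2/5$.

Several of our tools are borrowed. The reweighting follows Clarkson~\cite{clarkson} and Littlestone~\cite{littlestone}. The quadratic accuracy of nets is an analogue of Dudley's approximation of convex bodies~\cite{dudley}. Recursive regularization was used for small residuals in~\cite{az}. The lower bound uses pointer chasing~\cite{nw} and secret sharing by linear codes~\cite{massey}.

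\head{Organization of the paper.}
Section~\ref{sec:pre} collects elementary facts. Section~\ref{sec:alg} states the assumptions and the main algorithm, and Section~\ref{sec:conv} bounds its number of sweeps. The contraction procedure that it calls is analyzed in Section~\ref{sec:proc}. Section~\ref{sec:lower} proves the lower bound.

\head{General notation.}
We write $|\cdot|$ for the Euclidean norm of $\R^d$ and $\norm{\cdot}$ for that of $\HH:=(\R^d)^n$. The linearization of $D$ at $a$ is $D_{(a)}(x):=D(a)+D'(a)(x-a)$. For a maximal monotone $S$ on $\HH$, we put $\res_S(x):=\operatorname{dist}(0,S(x)+D(x))$. Standard facts on monotone operators can be found in~\cite{bc}.

\section{Basic results}\label{sec:pre}

The derivative of $D$ is $m$-Lipschitz, so
\begin{equation}\label{eq:taylor}
\norm{D(x)-D_{(a)}(x)}\le\tfrac m2\norm{x-a}^2,
\end{equation}
and the same estimate holds in each block. For any quadratic form $q$, weights $\lambda_l$ with sum one, and $\bar p=\sum_l\lambda_lp_l$, we have
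\begin{equation}\label{eq:quad}
\sum_l\lambda_l\,q(p_l-c)=q(\bar p-c)+\sum_{l<l'}\lambda_l\lambda_{l'}\,q(p_l-p_{l'}).
\end{equation}
We also use Kakutani's theorem: a set-valued self-map of a nonempty compact convex subset of a Euclidean space has a fixed point if its graph is closed and its values are nonempty and convex.

\begin{lemma}\label{lm:ell}
Let $U,\ell\ge1$ and $0<\xi\le1$. Let $F:\R^d\to\R^d$ be $1$-strongly monotone, with a zero of norm at most $U$, and $\ell$-Lipschitz on the ball $\{|x|\le U+1\}$. A point with $|F(x)|\le\xi$ can be found with $O(d^2\log(2\ell U/\xi))$ evaluations of $F$.
\end{lemma}
\begin{proof}
Run the ellipsoid method~\cite{gls} from that ball. At a center outside the ball, use a cut that retains the ball. At any other center $x$, retain $\{x':\inner{F(x)}{x'-x}\le0\}$. Let $\bar x$ be the zero of $F$. If $|F(x)|>\xi$ and $|z|\le\xi/\ell^2$, then
\[
\inner{F(x)}{\bar x+z-x}\le-|F(x)|^2/\ell^2+|z|\,|F(x)|<0 .
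\]
So a ball of radius $\xi/\ell^2$ survives until the method succeeds. The volume decrease of the ellipsoids gives the bound.
\end{proof}

\begin{lemma}\label{lm:code}
Let $s$ and $b\le s/20$ be even, with $s$ sufficiently large. There is a subspace $\mathcal K\subset\mathbb F_2^s\times\mathbb F_2^b$ with the following properties.
\begin{itemize}
\item[\emph{(a)}] Distinct elements of $\mathcal K$ differ in at least $s/20$ of their first $s$ coordinates.
\item[\emph{(b)}] If $(X,Y)$ is uniform on $\mathcal K$ and $I$ is a set of at most $s/20$ coordinates of $X$, then $(X_I,Y)$ is uniformly distributed.
\end{itemize}
\end{lemma}
\begin{proof}
This is the Gilbert--Varshamov argument. Take a random subspace of dimension $(s+b)/2$. At most $2^{0.47(s+b)}$ words have weight at most $(s+b)/10$. A nonzero word lies in the subspace or in its dual with probability at most $2^{1-(s+b)/2}$. Hence, for some subspace, both minimum distances exceed $s/10$. The distance of $\mathcal K$ gives (a), and that of its dual gives (b).
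\end{proof}

\section{The problem and the main algorithm}\label{sec:alg}

We study \eqref{eq:prob} under the following assumptions.
\begin{itemize}
\item[(A1)] $T_0$ is maximal monotone and each $G_i$ is bounded and linear. For every $v\in\HH$, the inclusion $0\in T_0z+G^*(Gz-v)$ has a solution.
\item[(A2)] Each $D_i:\R^d\to\R^d$ is monotone and continuously differentiable, and $D_i'$ is $m$-Lipschitz for a known $m>0$.
\item[(A3)] Problem \eqref{eq:prob} has a solution $z$ with $\norm{Gz}\le R$, for a known $R$.
\end{itemize}
The solvability condition in (A1) is the usual one for the alternating direction method of multipliers. It holds, for example, if $T_0=0$ or if $G^*G$ is invertible. Blocks of dimension less than $d$ can be padded with zeros.

Define
\[
S_0(x):=\{y\in\HH:\ x=Gz\text{ and }G^*y\in T_0z\text{ for some }z\}.
\]
This operator is monotone, and it is maximal by (A1) and Minty's theorem. Problem \eqref{eq:prob} becomes $0\in S_0(x)+D(x)$. A point with $\res_{S_0}(x)\le\varepsilon$ yields an $\varepsilon$-solution after one more sweep.

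Our algorithm is recursive and depends on a constant $Q_0\ge2$.

\bigskip\hrule\smallskip
\noindent{\bf Algorithm 1.} $\textsc{Solve}(S,\mu,a,r)$
\smallskip\hrule\smallskip
\noindent{\bf Input:} a maximal, $\mu$-strongly monotone operator $S$, and a point $a$ within distance $r$ of the zero $x^*$ of $S+D$. Put $\kappa:=mr/\mu$.
\begin{enumerate}
\item If $\kappa\le1$, return the solution of $0\in S(x)+D_{(a)}(x)$.
\item Let $c:=\textsc{Solve}\big(S+(Q_0-1)\mu(\cdot-a),\,Q_0\mu,\,a,\,r\big)$.
\item Apply Algorithm 2 of Section~\ref{sec:proc} at $c$, with $Q=5Q_0$, to obtain a point $a'$.
\item Return $\textsc{Solve}(S,\mu,a',r/2)$.
\end{enumerate}
\hrule\bigskip

\noindent
Three remarks are in order.
\begin{itemize}
\item[(i)] Step 1 is a proximal-Newton step and costs one sweep.
\item[(ii)] Step 2 turns a small distance into a small residual. Step 3 turns a small residual into a smaller distance. The two recursive calls have parameters $\kappa/Q_0$ and $\kappa/2$, so the recursion is finite.
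\item[(iii)] No bound on $D_i(0)$ or $D_i'(0)$ is needed, and no bisection on a step size is performed.
\end{itemize}

\section{Complexity analysis of Algorithm 1}\label{sec:conv}

The next proposition describes Step 3. It is proved in Section~\ref{sec:proc}.

\begin{proposition}\label{pr:contract}
Assume \emph{(A2)} and let $Q\ge1$. Let $S$ be maximal and $\mu$-strongly monotone, and let $x^*$ be the zero of $S+D$. Suppose that $\res_S(c)\le Q\mu r$ and $\kappa:=mr/\mu\ge1$. Then Algorithm 2 returns a point within distance $r/2$ of $x^*$. It uses at most $C\kappa^{\nu_d}\log^2(2+\kappa)$ sweeps, where $C$ depends only on $d$ and $Q$.
\end{proposition}

\begin{theorem}[Upper bound]\label{th:upper}
Assume \emph{(A1)--(A3)}. Let $\nu>0$ satisfy $\nu\ge\nu_d$, and choose $Q_0\ge2$ with $Q_0^{-\nu}+2^{-\nu}<1$. Put $\mu=\varepsilon/(5R)$. Then $\textsc{Solve}(S_0+\mu I,\mu,0,R)$ yields an $\varepsilon$-solution in at most
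\[
C\,(1+mR^2/\varepsilon)^{\nu}\log^2(2+mR^2/\varepsilon)
\]
sweeps, where $C$ depends only on $d$, $\nu$ and $Q_0$.
\end{theorem}
\begin{proof}
We show by induction that every call with valid input returns a point $x$ with $\res_S(x)\le2\mu r$.

Suppose that $\kappa\le1$. Strong monotonicity and \eqref{eq:taylor} give $\norm{x-x^*}\le mr^2/(2\mu)\le r/2$. Hence $\res_S(x)\le\frac m2(3r/2)^2\le2\mu r$.

Suppose that $\kappa>1$. The zero $x'$ of the operator in Step 2 plus $D$ is the value at $a$ of a resolvent of $S+D$. Thus $\norm{x'-a}\le\norm{x^*-a}\le r$, and that call is valid. Its output $c$ has residual at most $2Q_0\mu r$ for the regularized operator. It follows that $\norm{c-x'}\le2r$, $\norm{c-a}\le3r$ and $\res_S(c)\le5Q_0\mu r$. By Proposition~\ref{pr:contract}, the call in Step 4 is valid. This completes the induction.

The number of sweeps satisfies $T(\kappa)=1$ for $\kappa\le1$, and
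\[
T(\kappa)\le T(\kappa/Q_0)+T(\kappa/2)+C\kappa^{\nu}\log^2(2+\kappa)\qquad(\kappa>1).
\]
Since $Q_0^{-\nu}+2^{-\nu}<1$, induction gives $T(\kappa)\le C'\kappa^\nu\log^2(2+\kappa)$ for $\kappa\ge1/Q_0$.

Finally, the zero of $S_0+\mu I+D$ has norm at most $R$, so the first call is valid. It has $\kappa=5mR^2/\varepsilon$. Its output satisfies $\norm x\le3R$, and therefore $\res_{S_0}(x)\le2\mu R+3\mu R=\varepsilon$.
\end{proof}

\section{The contraction procedure}\label{sec:proc}

We work under the hypotheses of Proposition~\ref{pr:contract}.

\head{Normalization.}
Make one sweep at $c$ and translate $c$ to the origin. Move $D(0)$ and the skew-symmetric part of $D'(0)$ from $D$ to $S$. Then divide points by $r$ and operator values by $\mu r$. We now have
\[
r=\mu=1,\qquad m=\kappa,\qquad D_i(0)=0,\qquad D_i'(0)=\Sigma_i,
\]
with $\Sigma_i$ symmetric positive semidefinite. Moreover, $S(0)$ contains a vector of norm at most $Q$. Strong monotonicity gives
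\begin{equation}\label{eq:energy}
-y\in S(x)\quad\Longrightarrow\quad\inner xy+\norm x^2\le Q\norm x .
\end{equation}
In particular, with $y^*=D(x^*)$, we get $\norm{x^*}\le Q$ and $\inner{x^*}{y^*}+\norm{x^*}^2\le Q^2$.

The parameters are
\begin{gather*}
\delta=\tfrac1{10}\kappa^{-2/(5d+3)},\quad N=\delta^{-(d+1)},\quad E=8NQ^2,\quad U=2E,\quad\alpha=40\delta^2,\\
\theta=\frac1{200Q^2},\quad\eta=\frac1{100U^2},\quad\sigma=\frac{\eta^2}{16\kappa},\quad\xi=\frac{\sigma^2}{100U^2},\quad\xi_1=\frac{\xi}{10U}.
\end{gather*}
They satisfy $\kappa\le\delta N^{5/2}$ and $N\delta^2\ge1$. Also $\log(U/\xi_1)=O(\log(2+\kappa))$. Throughout this section, implied constants depend only on $d$ and $Q$.

\head{Minty coordinates.}
Let $M_i=\Sigma_i+NI$. To a pair $(x,y)$ in block $i$ we associate
\[
p=(u,v):=\big(M_i^{1/2}x+M_i^{-1/2}y,\ M_i^{1/2}x-M_i^{-1/2}y\big),\qquad q(p):=|u|^2-|v|^2=4\inner xy .
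\]
By Minty's theorem, the graph of $D_i$ becomes the graph of a nonexpansive map $f_i:\R^d\to\R^d$ with $f_i(0)=0$. The solution $(x^*,y^*)$ has coordinates $p_i^*=(u_i^*,v_i^*)$, where $v_i^*=f_i(u_i^*)$.

Let $M$ be block diagonal with blocks $M_i$. For $v\in\HH$ put
\[
x(v):=(S+M)^{-1}(M^{1/2}v),\qquad\Psi(v):=2M^{1/2}x(v)-v .
\]
These maps are continuous, and $(\Psi(v),v)$ are the coordinates of a pair $(x(v),y)$ with $-y\in S(x(v))$. Strong monotonicity and \eqref{eq:energy} therefore give
\begin{equation}\label{eq:psi}
\norm{\Psi(v)-u^*}^2-\norm{v-v^*}^2\le-4\norm{x(v)-x^*}^2,\qquad\norm{\Psi(v)}^2-\norm v^2\le Q^2 .
\end{equation}

The following lemma is the main use of smoothness. Put $\Phi(u):=|u|\min\{|u|,1/\delta\}$.

\begin{lemma}\label{lm:huber}
We have $\sum_i\Phi(u_i^*)\le E$, $\ \sum_iq(p_i^*)\le Q^2$ and $\norm{u^*}\le U$.
\end{lemma}
\begin{proof}
Fix a block, drop its index, and let $(x,y)$ lie on the graph of $D$. For any $z$, use $\inner{x-z}{y-D(z)}\ge0$ and \eqref{eq:taylor}. Since $y+Mx=M^{1/2}u$, we obtain
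\[
\inner{M^{1/2}z}{u}\le\inner xy+\inner z{\Sigma z}+N|z||x|+\tfrac\kappa2|z|^2(|x|+|z|).
\]
Let $\bar u$ be the projection of $u$ onto the ball of radius $1/\delta$, and choose $M^{1/2}z=\bar u/(4N)$. The left side equals $\Phi(u)/(4N)$. Also $|z|\le|\bar u|/(4N^{3/2})$, so $\kappa|z|\le N/4$. The right side is therefore at most
\[
\inner xy+\inner z{Mz}+\tfrac98N|z||x|\le\inner xy+\frac{\Phi(u)}{16N}+|x|^2+\frac{\Phi(u)}{32N},
\]
where we used $|\bar u|^2\le\Phi(u)$. Hence $\Phi(u)\le8N(\inner xy+|x|^2)$.

Summing at the solution proves the first claim. The second follows from \eqref{eq:energy}. Finally, $|u|^2\le\Phi(u)+\Phi(u)^2$, so $\norm{u^*}^2\le E+E^2\le U^2$.
\end{proof}

\head{Admissible values.}
To \emph{probe} block $i$ at $u$, with $|u|\le U$, means to find a point $(u',f_i(u'))$ with $|u'-u|\le\xi_1$. Apply Lemma~\ref{lm:ell} to
\[
\tilde x\mapsto\tilde x+M_i^{-1/2}D_i(M_i^{-1/2}\tilde x)-u,\qquad\ell=2+\kappa(U+1).
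\]
It shows that all blocks can be probed in parallel in $O(\log(2+\kappa))$ sweeps.

Fix a $\delta$-net of the unit sphere with $O(\delta^{1-d})$ points. Probe each block at all multiples of these points by the radii $U(1+\theta)^{-l}\ge\xi_1/2$, $l=0,1,\dots$. Let $\mathcal N_i$ consist of the resulting graph points and $(0,0)$.

Put $\tilde\Sigma_i=M_i^{-1/2}\Sigma_iM_i^{-1/2}$ and $L_i=(I+\tilde\Sigma_i)^{-1}(I-\tilde\Sigma_i)$, so that $\norm{L_i}\le1$. On the graph of $f_i$, estimate \eqref{eq:taylor} gives
\[
\big|(u-v)-\tilde\Sigma_i(u+v)\big|\le\kappa\,\big|\tfrac12(u+v)\big|^2\le\kappa|u|^2 .
\]
Hence $|f_i(u)-L_iu|\le\kappa|u|^2$. For $|u|\le U$, define
\[
\mathcal A_i(u):=\big\{v:\ |v-L_iu|\le\kappa|u|^2\ \text{ and }\ q((u,v)-c)\ge0\text{ for all }c\in\mathcal N_i\big\}.
\]
This set is compact and convex, contains $f_i(u)$, and lies in the ball of radius $|u|$.

\begin{lemma}\label{lm:net}
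Let $|u|\le U$, $v\in\mathcal A_i(u)$ and $p=(u,v)$. Write $p^*=(u^*,v^*)$ for $p_i^*$.
\begin{itemize}
\item[\emph{(a)}] If $|u^*|\le\sigma$, then $-q(p-p^*)\le\eta(|u|^2+|u^*|^2)$.
\item[\emph{(b)}] If $|u^*|\le1/\delta$ and $q(p^*)\le1$, then
\[
-q(p-p^*)\le2\theta\big(q(p)+q(p^*)\big)+10\delta^2\big(\Phi(u)+\Phi(u^*)\big)+\xi .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $|u|\ge\eta/(4\kappa)$, then $-q(p-p^*)\le4|u||u^*|\le\eta|u|^2$. Otherwise we use
\[
|v-v^*|-|u-u^*|\le\kappa(|u|^2+|u^*|^2),\qquad|v-v^*|+|u-u^*|\le2(|u|+|u^*|)\le\eta/\kappa,
\]
and multiply.

(b) Let $t=\min\{1,1/(\delta|u|)\}\ge1/U$ and $w=(tu+u^*)/(1+t)$. There are $\lambda\in[1/(1+\theta),1]$ and $c=(u_c,v_c)\in\mathcal N_i$ with
\[
|u_c-\lambda w|\le\lambda\delta|w|+\xi_1 .
\]
Indeed, if $|w|<\xi_1$ we take $\lambda=1$ and $c=0$. Otherwise we choose $\lambda$ so that $\lambda|w|$ is one of the radii.

Apply \eqref{eq:quad} to the points $p,p^*,0$ with weights $\lambda t/(1+t)$, $\lambda/(1+t)$, $1-\lambda$. The left side is nonnegative. The first term on the right is at most $|u_c-\lambda w|^2$. Multiplying by $(1+t)^2/\lambda^2$ gives
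\[
-t\,q(p-p^*)\le2\theta\big(t\,q(p)+q(p^*)\big)+4\delta^2\big(t^2|u|^2+|u^*|^2\big)+32\xi_1^2 .
\]
Note that $32U\xi_1^2\le\xi$. If $t=1$, the claim follows at once. If $t<1$, divide by $t$ and use
\[
q(p^*)/t\le\delta|u|=\delta^2\Phi(u),\qquad t|u|^2=\Phi(u),\qquad|u^*|^2/t\le\Phi(u).\qedhere
\]
\end{proof}

\head{Candidates.}
Let $\mathcal C$ be a set of at most $(3U/\xi_1)^{2d}$ pairs in $\{|u|,|v|\le U\}$ that approximates every such pair within $\xi_1$ in both components. We say that $p$ \emph{conflicts} with $c\in\mathcal C$ if $q(p-c)<-2\xi$. Put
\[
\Lambda=(d+2)\ln|\mathcal C|,\qquad b=\frac{10^{-5}}{\Lambda\delta^2},\qquad K=\lceil1280E/b\rceil .
\]
Let $P$ be the projection of $\HH$ onto the ball $\{\norm u\le U\}$.

\bigskip\hrule\smallskip
\noindent{\bf Algorithm 2.} Contraction procedure
\smallskip\hrule\smallskip
\noindent Normalize the problem and compute the sets $\mathcal N_i$. For each $i$, give every candidate in $\mathcal C$ weight one, and set $\rho_i=0$. For $j=1,\dots,K$, perform the following round.
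\begin{enumerate}
\item \emph{Models.} Let $\omega_i(u,v)$ be the total weight, in block $i$, of the candidates that conflict with $(u,v)$. Put
\[
\bar\omega_i=\max_{|u|\le U}\ \min_{v\in\mathcal A_i(u)}\omega_i(u,v),\qquad V_i(u)=\{v\in\mathcal A_i(u):\omega_i(u,v)\le\bar\omega_i\},
\]
and let $\bar u_i$ attain the maximum. Put $\gamma_i(u)=\min\{(|u|-\rho_i)_+,1/\delta\}$ if $\rho_i<1/\delta$, and $\gamma_i(u)=0$ otherwise.
\item \emph{Model inclusion.} Find $u\in\HH$ and $v_i\in\conv V_i(u_i)$ such that, with $\gamma_i=\gamma_i(u_i)$,
\[
\tilde v_i=(1-\alpha\gamma_i/|u_i|)\,v_i,\qquad u=P(\Psi(\tilde v)).
\]
Here $\tilde v_i=0$ if $u_i=0$. Set $x^j=x(\tilde v)$.
\item \emph{Weights.} In each block, multiply by $1+1/(d+1)$ the weights of the candidates that conflict with $p_i=(u_i,v_i)$. Probe the block at $\bar u_i$ to obtain a point $p_i'$. Set to zero the weight of every $c$ with $q(p_i'-c)<-\xi$.
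\item \emph{Radii.} Put $\Gamma_j=\sum_i\gamma_i|u_i|$ and $\tau_j=b/\max\{b,\Gamma_j\}$. Replace each $\rho_i$ by $\rho_i+\tau_j\gamma_i$.
\end{enumerate}
Return a point $x^{j_0}$ that lies within $1/3$ of more than half of $x^1,\dots,x^K$, and undo the normalization.
\smallskip\hrule\bigskip

Step 1 is well defined because $\omega_i$ takes finitely many values. To see that Step 2 is solvable, note that $\omega_i$ is lower semicontinuous. So $V_i$ has nonempty values and a compact graph, and the same holds for $\conv V_i$. The map $(u_i,v_i)\mapsto\tilde v_i$ is continuous on $\{|v_i|\le|u_i|\}$ and linear in $v_i$. Kakutani's theorem thus applies to the pair $(u,\tilde v)$ on the product of two balls of radius $U$.

Let $c_i^*\in\mathcal C$ approximate $p_i^*$. We say that block $i$ \emph{errs} in a round if $p_i$ conflicts with $c_i^*$.

\begin{lemma}\label{lm:err}
Each block errs in at most $\Lambda$ rounds. When it does not err, $q(p_i-p_i^*)\ge-3\xi$.
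\end{lemma}
\begin{proof}
Consider pairs whose components have norm at most $U+\xi_1$. Moving one of two such pairs by at most $\xi_1$ in each component changes $q$ of their difference by at most $8(U+\xi_1)\xi_1\le\xi$. This proves the second claim. Since $q(p_i'-p_i^*)\ge0$, it also shows that the weight of $c_i^*$ is never set to zero. Likewise, every candidate that conflicts with $(\bar u_i,f_i(\bar u_i))$ is set to zero, and these candidates have total weight at least $\bar\omega_i$.

By Carath\'eodory's theorem, $v_i$ is a convex combination of $d+1$ points of $V_i(u_i)$. The form $q$ is concave in $v$, so a candidate that conflicts with $p_i$ conflicts with one of these points. Hence $\omega_i(p_i)\le(d+1)\bar\omega_i$, and the multiplication in Step 3 adds at most $\bar\omega_i$ to the total weight.

The total weight therefore never exceeds $|\mathcal C|$. Each error multiplies the weight of $c_i^*$ by $1+1/(d+1)\ge e^{1/(d+2)}$, which gives the first claim.
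\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:contract}]
The sets $\mathcal N_i$ require $O(\delta^{1-d}\log(2+\kappa))$ probes per block. The rounds require $K=O(\Lambda N\delta^2)=O(\delta^{1-d}\log(2+\kappa))$ more. Since $\delta^{1-d}=O(\kappa^{\nu_d})$, the bound on the sweeps follows.

It remains to show that $\norm{x^j-x^*}\le1/6$ in more than half of the rounds. The index $j_0$ then exists, and $\norm{x^{j_0}-x^*}\le1/2$. We discard three groups of rounds and prove the estimate for the rest.

If $\gamma_i>0$, then $\rho_i+\gamma_i\le|u_i|$. So a round increases $\sum_i\rho_i^2$ by at most $2\tau_j\Gamma_j\le2b$. The final radii $\hat\rho_i$ thus satisfy
\begin{equation}\label{eq:radii}
\sum_i\hat\rho_i^2\le2Kb,\qquad\hat\rho_i\le2/\delta .
\end{equation}

\emph{First group.} Call a block \emph{exceptional} if $|u_i^*|>1/\delta$, or $q(p_i^*)>1$, or $\hat\rho_i\ge1/\delta$. By Lemma~\ref{lm:huber} and \eqref{eq:radii}, the number of such blocks is at most
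\[
\delta^2E+Q^2+2\delta^2Kb\le3\delta^2Kb .
\]
Discard the rounds in which an exceptional block errs. By Lemma~\ref{lm:err}, there are at most $3\Lambda\delta^2Kb\le K/10$ of them.

\emph{Second group.} Let $C_j$ be the sum of $\hat\rho_i^2+\Phi(u_i^*)$ over the blocks that err in round $j$. Then $\sum_jC_j\le\Lambda(2Kb+E)\le3\Lambda Kb$. Discard the rounds with $C_j>30\Lambda b$. There are at most $K/10$ of them.

\emph{Third group.} Let $H_j$ be the sum of $\gamma_i|u_i^*|$ over the blocks with $|u_i|\le8|u_i^*|$ in round $j$. That round increases
\[
\sum_i|u_i^*|\min\{\rho_i,8|u_i^*|\}
\]
by at least $\tau_jH_j$. By \eqref{eq:radii}, this quantity never exceeds $8\sum_i\Phi(u_i^*)\le8E$. Discard the rounds with $\tau_jH_j\ge b/16$. There are at most $128E/b\le K/10$ of them.

Now fix a remaining round. Put $\tilde p_i=(u_i,\tilde v_i)$ and $\beta_i=\alpha\gamma_i/|u_i|\in[0,1]$, with $\beta_i=0$ if $u_i=0$. Convexity of the squared norm and $|v_i^*|\le|u_i^*|$ give
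\begin{align}
q(\tilde p_i-p_i^*)&\ge(1-\beta_i)\,q(p_i-p_i^*)+\beta_i\big(|u_i-u_i^*|^2-|v_i^*|^2\big)\nonumber\\
&\ge\min\{0,q(p_i-p_i^*)\}+\alpha\gamma_i\big(|u_i|-2|u_i^*|\big).\label{eq:shrink}
\end{align}
The projection $P$ fixes $0$ and $u^*$, so \eqref{eq:psi} implies
\begin{equation}\label{eq:sum}
\sum_iq(\tilde p_i-p_i^*)\le-4\norm{x^j-x^*}^2,\qquad\sum_iq(p_i)\le\sum_iq(\tilde p_i)\le Q^2 .
\end{equation}

We next add up the negative parts of $q(p_i-p_i^*)$. By Lemma~\ref{lm:net}(a), the blocks with $|u_i^*|\le\sigma$ contribute at most $2\eta U^2=0.02$. There are at most $U^2/\sigma^2$ other blocks. Each of them that does not err contributes at most $3\xi$. Each that errs is not exceptional, so Lemma~\ref{lm:net}(b) applies. For such a block, distinguishing the cases $|u_i|\le2\rho_i$ and $|u_i|>2\rho_i$ shows that
\[
\Phi(u_i)\le4\rho_i^2+2\gamma_i|u_i| .
\]
The terms in $\xi$ total at most $0.03$, and the terms in $\theta$ at most $4\theta Q^2=0.02$. As $\alpha=40\delta^2$, the negative parts total at most $0.07+\alpha C_j+\alpha\Gamma_j/2$.

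Combining this with \eqref{eq:shrink} and \eqref{eq:sum}, we get
\[
4\norm{x^j-x^*}^2\le0.07+\alpha C_j-\alpha\sum_i\gamma_i\Big(\frac{|u_i|}2-2|u_i^*|\Big)\le0.07+\alpha\Big(C_j+2H_j-\frac{\Gamma_j}4\Big).
\]
Here $C_j\le30\Lambda b$ and $H_j\le(b+\Gamma_j)/16$. The right side is thus at most $0.07+31\alpha\Lambda b<1/9$.
\end{proof}

\section{The lower bound}\label{sec:lower}

The auxiliary symbols of Section~\ref{sec:proc} are reused here with new meanings.

\begin{theorem}[Lower bound]\label{th:lower}
Let $d\ge2$ and $\eta>0$. Put $\nu=\nu_d$ if $d\ge3$, and $\nu=1/7$ if $d=2$. Whenever $mR^2/\varepsilon$ exceeds a constant depending on $d$ and $\eta$, there are $n$, $T_0$ and $G_1,\dots,G_n$ with the following property.

For every randomized method that makes at most $(mR^2/\varepsilon)^{\nu-\eta}$ sweeps, there are $C^\infty$ operators $D_1,\dots,D_n$ satisfying \emph{(A1)--(A3)} on which it finds an $\varepsilon$-solution with probability at most $3/5$. This remains true if a sweep returns derivatives of all orders.
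\end{theorem}

\head{A block that stores a table.}
Let $0<\delta\le1/32$. Let $\mathcal G\subset\mathbb Z^{d-1}$ be a finite set of \emph{cells} with $8\delta|g|\le1/2$ for all $g\in\mathcal G$. A \emph{table} is a map $\beta:\mathcal G\to\{\pm1\}$.

\begin{lemma}\label{lm:block}
There is $C=C(d)\ge1$ such that, for $0<r\le\delta^2/C$, there are monotone $C^\infty$ maps $D^\beta:\R^d\to\R^d$ with the following properties.
\begin{itemize}
\item[\emph{(a)}] The derivative of $D^\beta$ is $(C/r)$-Lipschitz, and $y_0:=D^\beta(0)$ does not depend on $\beta$.
\item[\emph{(b)}] Near any given point, $D^\beta$ depends on at most one entry of $\beta$. The point determines which entry this is.
\item[\emph{(c)}] For $g\in\mathcal G$ and $b=\pm1$ there are $x_{g,b},y_{g,b}$ with $|x_{g,b}|^2\le2$ and $D^\beta(x_{g,b})=y_{g,b}$ whenever $\beta(g)=b$. They satisfy
\begin{align}
\inner{x_{g,1}-x_{g,-1}}{y_{g,1}-y_{g,-1}}&\le-\delta^2/16,\label{eq:gain}\\
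\inner{x_{g,b}-x_{g',b'}}{y_{g,b}-y_{g',b'}}&\le100\,\delta^2|g-g'|^2\qquad(g\ne g'),\label{eq:coll}\\
\inner{x_{g,b}}{y_{g,b}-y_0}&\le Cr.\label{eq:idle}
\end{align}
\end{itemize}
\end{lemma}
\begin{proof}
Write points as $(t,\zeta)\in\R\times\R^{d-1}$, and let $e$ be the first unit vector of $\R^{d-1}$. Put $r_0=r/\delta$ and $\omega_g=8\delta g$. Let $\chi(t)=\delta^2r_0(1-r_0/t)$ for $t\ge r_0$, and $\chi(t)=0$ otherwise. Define
\[
F_0(t,\zeta)=\Big(\chi(t)-\max_{|\omega|\le1}\big(2\inner\omega\zeta-|\omega|^2t\big),\ \zeta\Big).
\]
On the cone $Z_g=\{|\zeta-t\omega_g|\le\delta(t-r_0)\}$ define
\[
\psi=\tfrac12\big(\delta(t-r_0)-|\zeta-t\omega_g|\big),\qquad o=\omega_g+\frac{\zeta-t\omega_g}{t-r_0},\qquad F_g=\psi\cdot(-o_1,e),
\]
where $o_1=\inner oe$. Set $F_g=0$ outside $Z_g$ and at its vertex.

The function $|\zeta-t\omega_g|-\delta(t-r_0)$ is $2$-Lipschitz. It is nonpositive on $Z_g$ and at least $8r$ on every other cone. The cones are therefore at mutual distance at least $4r$. The map $F^\beta=F_0+\sum_g\beta(g)F_g$ is Lipschitz with an absolute constant.

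We check that its derivative is positive semidefinite almost everywhere. In a direction $(\dot t,\dot\zeta)$, the quadratic form of $F_0'$ equals
\[
|\dot\zeta-\omega\dot t|^2+\chi'(t)\dot t^2,
\]
where $\omega$ is the maximizer. On $Z_g$ we have $\omega=\zeta/t$. Let $z=\dot\zeta-o\dot t$, and let $\mathbf n$ be the unit vector along $\zeta-t\omega_g$. Then
\[
\dot o=\frac{z}{t-r_0},\qquad\dot\psi=\frac{\psi\,\dot t}{t-r_0}-\frac12\inner{\mathbf n}z .
\]
So the quadratic form of $F_g'$ equals $-\frac12\inner{\mathbf n}zz_1$. Since $|o-\zeta/t|\le\delta r_0/t$, its absolute value is at most
\[
\tfrac12|z|^2\le|\dot\zeta-\omega\dot t|^2+\chi'(t)\dot t^2,
\]
as required.

Let $D^\beta$ be the convolution of $F^\beta$ with a standard mollifier of radius $r$. It is monotone and satisfies (a) and (b). Also $|D^\beta-F^\beta|=O(r)$.

For (c), take $x_{g,b}=(1,\omega_g-b\delta e/8)$. If $C$ is large, then $r_0\le1/8$, so this point lies in $Z_g$ and $3\delta/8\le\psi\le\delta/2$ there. All these points have the same first coordinate. Thus only the second component of $F^\beta$, which is $\zeta+b\psi e$, enters \eqref{eq:gain} and \eqref{eq:coll}. Before mollification, their left sides are at most $-\delta^2/8$ and $90\delta^2|g-g'|^2$. Moreover $F^\beta(0)=0$, and at $x=x_{g,b}$,
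\[
\inner x{F^\beta(x)}=\chi(1)+b\psi(\zeta_1-o_1)\le2\delta^2r_0\le r .
\]
The mollification errors are $O(r)$, so all three inequalities hold for large $C$.
\end{proof}

\head{Paths.}
Fix an integer $L\ge1$. Let $h$ be a large power of two and put $w=h^{d-1}$. Let
\[
s=C_1w^2\quad(d\ge3),\qquad s=C_1w^{L+3}\quad(d=2),
\]
where the even integer $C_1$ will depend only on $d$ and $L$. In both cases,
\begin{equation}\label{eq:s}
h^{2(l+1)}\le s\,w^{l-1}/C_1\qquad(1\le l\le L).
\end{equation}
We apply Lemma~\ref{lm:block} with
\[
\mathcal G=\{0,\dots,2h^{L+1}\}^{d-1},\qquad\delta=\frac1{32\sqrt d\,h^{L+1}},\qquad r=\frac{\delta^2}{2000\,Cw^L}.
\]

There are $w^L$ \emph{layers} $j=1,\dots,w^L$, each consisting of $s$ \emph{steps}. At \emph{level} $l\in\{1,\dots,L\}$, the layers are grouped into consecutive \emph{epochs} of length $w^{l-1}$. Layer $j$ lies in epoch $e_l(j)=\lceil j/w^{l-1}\rceil$.

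Let $\mathbb F$ be the smallest field of characteristic two with at least $2sw^L$ elements. Assign to every step $t$ two elements $t',t''$ of $\mathbb F$, all of them distinct. Fix maps $\pi_l:\mathbb F\to\{0,\dots,h^{l+1}-1\}^{d-1}$ with fibers of equal size.

Each epoch $(l,e)$ carries a \emph{key} $P_{l,e}$, which is a polynomial over $\mathbb F$ of degree less than $2(L+1)$. We set $P_{l,0}=0$, and call $P_l^-(j):=P_{l,e_l(j)-1}$ the \emph{previous key} of layer $j$ at level $l$. The keys send each step $t$ of layer $j$ to a block and a cell:
\begin{equation}\label{eq:path}
\text{block }\Big(t,\ (P_{l,e})_{l\le L,\ e\le e_l(j)-2},\ \big(P_l^-(j)(t')\big)_{l\le L}\Big),\qquad\text{cell }\sum_{l=1}^L\pi_l\big(P_l^-(j)(t'')\big).
\end{equation}
The problem has one block for every possible tuple of this form, and one \emph{final} block. The positions \eqref{eq:path} form the \emph{path}. In layer $j$, the path depends only on keys whose epochs end before layer $j$.

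The \emph{label} of layer $j$ is $Y_j=(P_{l,e_l(j)})_{l\le L}$. It consists of an even number of bits, at most $s/20$ when $h$ is large. Let $\mathcal K$ be the code of Lemma~\ref{lm:code}, and identify bits with signs. A \emph{transcript} $\tau$ consists of all the keys together with words $X_j$ such that $(X_j,Y_j)\in\mathcal K$. The word $X_j$ assigns a sign to each step of layer $j$. Let $\sigma(\tau)=\pm1$ be the first bit of the last key $P_{1,w^L}$.

A transcript defines a pair $(x(\tau),y(\tau))\in\HH\times\HH$ as follows.
\begin{itemize}
\item In a block on the path, with cell $g$ and sign $b$, it equals $(x_{g,b},y_{g,b})$.
\item In the final block, both components equal $(\sigma(\tau)A,0)$, where $A^2=s\delta^2/4000$.
\item In every other block it equals $(0,y_0)$.
\end{itemize}

\begin{lemma}\label{lm:anti}
If $C_1$ is large enough, then $\inner{x(\tau)-x(\tilde\tau)}{y(\tau)-y(\tilde\tau)}\le0$ for all transcripts $\tau,\tilde\tau$.
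\end{lemma}
\begin{proof}
A step at which the two paths agree contributes zero if the signs agree, and at most $-\delta^2/16$ otherwise. This settles the case in which all keys agree.

Suppose that some keys differ. Call an epoch a \emph{fork} if its two keys differ and the two paths agree up to its last layer. Among the epochs with different keys, one that ends first is a fork. Let $Z\ne\emptyset$ be the set of layers that belong to a fork. In these layers the labels differ. By Lemma~\ref{lm:code}(a) and \eqref{eq:gain}, they contribute at most $-s\delta^2|Z|/320$.

By \eqref{eq:idle}, the steps at which the paths use different blocks contribute at most $2Cr\,sw^L=s\delta^2/1000$. The final block contributes at most $4A^2=s\delta^2/1000$.

There remain the \emph{collisions}, that is, steps at which the paths use the same block but different cells. Consider a collision at a step $t$ of layer $j$. Let $l$ be the largest level at which the previous keys differ, and put $e=e_l(j)-1$.

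We claim that $(l,e)$ is a fork. Let $j_0$ be its last layer, and consider any epoch that ends before $j_0$. Its key either appears in full in the name of the common block, or is a previous key of layer $j$. In the second case its level exceeds $l$, because the previous epochs at levels up to $l$ end at or after $j_0$. In both cases the transcripts agree on this key. So the paths agree up to layer $j_0$, which proves the claim.

Charge the collision to this fork. The two cells are at distance at most $2\sqrt d\,h^{l+1}$. The two distinct keys of $(l,e)$ agree at $t'$, so each fork is charged fewer than $2(L+1)$ times. By \eqref{eq:coll} and \eqref{eq:s}, its charges total at most $800d(L+1)\delta^2s\,w^{l-1}/C_1$. Each layer belongs to at most $L$ forks, so the lengths $w^{l-1}$ of all forks sum to at most $L|Z|$. For large $C_1$, the collisions thus contribute at most $s\delta^2|Z|/1000$. Since $3/1000<1/320$, the total is negative.
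\end{proof}

\head{The path stays hidden.}
We draw a random transcript and random tables. The keys are independent and uniform. Given the keys, the words $X_j$ are independent and uniform subject to $(X_j,Y_j)\in\mathcal K$. Their signs are written in the tables at the positions of the path. All other entries are independent fair signs.

\begin{lemma}\label{lm:hide}
Let $h$ be large. Consider a procedure that makes $k=w^L-1$ sweeps, each reading at most one entry of every table. It guesses $\sigma(\tau)$ with probability at most $3/5$.
\end{lemma}
\begin{proof}
We may fix the random choices of the procedure. Let $W_j$ be the collection of tables belonging to the steps of layer $j$. Given the keys, the $W_j$ are independent. The law of $W_j$ depends only on keys whose epochs begin at or before layer $j$. By Lemma~\ref{lm:code}(b), any set of entries of $W_j$ containing at most $s/20$ positions of the path is uniformly distributed.

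Let $B_j$ be the event that more than $s/20$ path positions of layer $j$ are read before sweep $j$. Consider the following modified experiment. An entry of $W_j$ that is first read before sweep $j$ receives an independent fair sign. Just before sweep $j$, the rest of $W_j$ is drawn from its conditional law given the keys and these signs. If $B_j$ has occurred, fair signs are used instead.

For fixed keys, every record of the $k$ sweeps in which no $B_j$ occurs has the same probability in both experiments. So the true success probability is at most the modified one plus the modified probability of $\bigcup_jB_j$.

In the modified experiment, the answers in sweeps $1,\dots,i$ are functions of independent auxiliary randomness and of the keys whose epochs begin at or before layer $i$. The last key begins at layer $k+1$. Hence the modified success probability is $1/2$.

It remains to bound the probability of $B_j$. Put $a_l=(e_l(j)-2)w^{l-1}+1$. When $a_l\ge1$, this is the first layer of the previous epoch at level $l$. We have $a_1=j-1$ and $a_{l+1}>j-2w^l$. So every sweep before $j$ belongs to one of the windows
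\[
I_l=\{i\ge1:\ j-2w^l<i\le a_l\},\qquad l=1,\dots,L.
\]

Fix $l$ with $I_l\ne\emptyset$. Condition on the auxiliary randomness and on all keys except $P=P_l^-(j)$. The positions read during $I_l$ are then fixed, while $P$ is uniform. For a step $t$ of layer $j$, the block is determined by $P(t')$. At most $2w^l$ cells of that block are read during $I_l$. Independently of $P(t')$, the cell is uniform over $w^{l+1}$ values. So the position of $t$ is read during $I_l$ with probability at most $2/w$.

These events are $(L+1)$-wise independent, because any $2(L+1)$ values of $P$ are independent. Apply Markov's inequality to the number of $(L+1)$-subsets of them that occur. The probability that more than $s/(20L)$ occur is at most
\[
\binom s{L+1}\Big(\frac2w\Big)^{L+1}\Big/\binom{\lceil s/(20L)\rceil}{L+1}\le\Big(\frac{80L}w\Big)^{L+1}.
\]
Summing over $l$ and $j$ gives at most $L(80L)^{L+1}/w$, which is less than $1/10$ for large $h$.
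\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\HH_0=\HH$, and let the $G_i$ be the coordinate projections. Put $\bar R=2\sqrt{sw^L}$, so that $\norm{x(\tau)}<\bar R$ for every transcript.

By Lemma~\ref{lm:anti}, the pairs $(x(\tau),-y(\tau))$ form a monotone set. Extend it to a maximal monotone operator, add the normal cone of the ball $\{\norm x\le\bar R\}$, and call the result $T_0$. The domain of the extension meets the interior of the ball, so $T_0$ is maximal monotone and (A1) holds. This operator does not depend on the tables.

Draw a transcript and tables as above. Let $D_i=D^\beta$, where $\beta$ is the table of block $i$, and use the identity in the final block. Then $D(x(\tau))=y(\tau)$, so $x(\tau)$ solves \eqref{eq:prob}. Assumptions (A2) and (A3) hold with $\bar m=C/r$ and $\bar R$.

Put $\bar\varepsilon=A^2/(4\bar R)$, and let $z$ be the first component of an $\bar\varepsilon$-solution. Then $\norm z\le\bar R$. By monotonicity of $T_0$ and of each $D_i$,
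\[
|z_{\rm final}-x(\tau)_{\rm final}|^2\le\inner{z-x(\tau)}{D(z)-D(x(\tau))}\le2\bar R\bar\varepsilon<A^2 .
\]
So $z$ reveals $\sigma(\tau)$. By Lemma~\ref{lm:block}(b), a sweep can be answered by reading at most one entry of each table, whatever derivatives it returns. By Lemma~\ref{lm:hide}, a method with $w^L-1$ sweeps succeeds with probability at most $3/5$ on average, and hence on some instance.

With constants depending on $d$ and $L$,
\[
\frac{\bar m\bar R^2}{\bar\varepsilon}=O\big(w^{5L/2}s^{1/2}\delta^{-4}\big)=O\big(w^{L/\nu+6}\big).
\]
Choose $L$ so that $L/(L/\nu+6)>\nu-\eta$. Given $m,R,\varepsilon$, take the largest power of two $h$ for which this upper bound is at most $mR^2/\varepsilon$. Consecutive values of $w$ differ by a fixed factor. So $w^L-1\ge(mR^2/\varepsilon)^{\nu-\eta}$ once $mR^2/\varepsilon$ is large. Finally, rescale points and operator values so that $\bar R$ and $\bar\varepsilon$ become $R$ and $\varepsilon$. The Lipschitz constant of the derivatives is then at most $m$.
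\end{proof}

\end{document}
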